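# The Complexity of the Inconsistent Quasiconvex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systems $f_1(x)\le 0,\dots,f_m(x)\le 0$ of Lipschitz quasiconvex inequalities that need not have a solution. The task is to find a point whose total violation is within $\varepsilon$ of the least total violation on a ball of radius $R$. One oracle call supplies the values of the functions and unit normals to their level sets at one point. Let $L$ be the sum of the Lipschitz constants, and let $\chi=LR/\varepsilon$ exceed an absolute constant. We show that, for every $m$, the number of calls needed in the worst case over all dimensions is
$$\chi^2\left(1+\chi^2/m\right)^{(m-1)/2},$$
up to replacing $\chi$ by absolute constant multiples of it. The upper bound is attained by a deterministic subgradient projections algorithm in every dimension. The lower bound holds for all randomized algorithms once the dimension is of order $\chi^{10}$. Thus the cost is of order $\chi^{m+1}$ for fixed $m$, and it levels off at $\exp(\Theta(\chi^2))$ for $m\ge\chi^2$. The same bounds hold for minimizing a sum of $m$ Lipschitz quasiconvex functions.

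## 1 Introduction

This paper determines how many subgradient evaluations are needed to treat a system of quasiconvex inequalities that may have no solution. Let $f_1,\dots,f_m$ be quasiconvex functions on $\mathbb R^n$, where $f_i$ is Lipschitz continuous with constant $L_i>0$. The *quasiconvex feasibility problem* (QFP), so named by Goffin, Luo and Ye [10], asks for a point at which all of them are nonpositive. If no such point exists, one looks instead for a point with small *total violation*
$$d(x)=\sum_{i=1}^m f_i^+(x),\qquad f_i^+:=\max\{f_i,0\}. \tag{1}$$
Positive weights, as in the aggregated constraint of Eremin [8], can be absorbed into the $f_i$. Given the closed ball $B$ of radius $R$ about the origin, we call $x$ an *$\varepsilon$-solution* if $d(x)\le \min_B d+\varepsilon$. Throughout,
$$L=\sum_{i=1}^m L_i,\qquad \chi=\frac{LR}{\varepsilon}. \tag{2}$$

For convex functions the inconsistent case is a standard part of the theory of projection methods, see, e.g., Combettes [5] and Butnariu, Censor, Gurfil and Hadar [2]. There $d$ is convex, and $O(\chi^2)$ subgradient steps suffice whatever $m$ is, see Nesterov [15]. For quasiconvex functions, Censor and Segal [4] proved convergence of sequential, simultaneous and Eremin-type methods when the system is consistent. Extensions were given by, among others, Censor and Reem [3] and Nimana and Petrot [16]. In the consistent case $O(\chi^2)$ steps again suffice.

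When convexity and consistency are both missing, these arguments break down, because a sum of quasiconvex functions need not be quasiconvex. The subgradient methods of Hu, Yu and Yang [11] for such sums assume that the summands have a common minimizer. Without that assumption one can enumerate the possible values of the summands. This is done for sums of ratios and in multiobjective optimization, see, e.g., Freund and Jarre [9], Depetrini and Locatelli [6], and Papadimitriou and Yannakakis [17]. In our setting enumeration takes $O(\chi)^{m+1}$ evaluations. We know of no earlier work that decides whether so many are necessary, even for $m=2$.

We settle this for every $m$. Define
$$\Xi_m(\chi)=\chi^2\left(1+\frac{\chi^2}{m}\right)^{(m-1)/2}. \tag{3}$$
In the oracle model of Definition 3, and for $\chi\ge 10^5$, we prove that
$$\Xi_m(c\chi)\ \le\ \text{worst-case number of calls}\ \le\ \Xi_m(C\chi), \tag{4}$$
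with absolute constants $c,C>0$. The upper bound holds in every dimension. The lower bound uses equal constants $L_i$ and a dimension of order $\chi^{10}$, and it allows randomization.

For fixed $m$, (4) shows that enumeration is optimal. Two inequalities already cost $\varepsilon^{-3}$, and each further one costs another factor $\varepsilon^{-1}$. For large $m$, enumeration is far from optimal. Our algorithm never needs more than $\exp(O(\chi^2))$ calls, however many inequalities and unknowns there are.

We also show how the cost depends on the degree of inconsistency. For fixed $m$ and systems with $\min_B d\le\Delta\le LR$, it is of order $\chi^2(1+\Delta/\varepsilon)^{m-1}$ in high dimension. Finally, for fixed $m$ the order $\chi^{m+1}$ persists for least squares and for every $\ell_p$-norm of the violations with $p<\infty$.

Section 2 contains the definitions and the tools that we use. Section 3 gives the algorithms and relates them to existing methods. Section 4 constructs the systems that yield the lower bounds.

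## 2 Background and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $P_B$ for the orthogonal projection onto $B$. Recall that $\|P_B(x)-y\|\le\|x-y\|$ for $y\in B$.

**Definition 1 (Quasiconvex function)** A function $f:\mathbb R^n\to\mathbb R$ is *quasiconvex* if $\{x\mid f(x)\le\tau\}$ is convex for every $\tau\in\mathbb R$.

**Definition 2 (Unit normal)** A unit vector $t$ is a *unit normal* of $f$ at $x$ if
$$f(y)<f(x)\ \Longrightarrow\ \langle t,y-x\rangle\le0. \tag{5}$$

These are the normalized star-subgradients used in [4]. A continuous quasiconvex function has one at every point, by separation. A unit normal of $f$ is also one of $\psi\circ f$ for every nondecreasing $\psi$, and in particular of $f^+$.

**Definition 3 (Oracle)** An *oracle* for the system answers a query $x\in\mathbb R^n$ with the values $f_i(x)$ and with unit normals $t_i(x)$ of $f_i$ at $x$, for all $i=1,\dots,m$. An algorithm knows $n,m,L_1,\dots,L_m,R,\varepsilon$, and has no other access to the functions. It must work for every admissible system and every oracle. A randomized algorithm must succeed with probability at least $1/2$. The *cost* of an algorithm is the largest number of calls that it can make.

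One call thus provides the data for one iteration of a simultaneous subgradient projections method.

### 2.1 Konnov's inequality

The following estimate is due, in essence, to Konnov [13]. For the Lipschitz case see also Plastria [18] and [4, Theorem 20].

**Proposition 4** *Let $t$ be a unit normal of $f$ at $x$. Suppose that $|f(v)-f(y)|\le L_0\|v-y\|^\beta$ for all $v$, where $0<\beta\le1$. Then*
$$f(x)-f(y)\le L_0\left(\langle t,x-y\rangle^+\right)^\beta. \tag{6}$$

**Proof.** We may assume that $f(y)<f(x)$. If $r\ge0$ and $L_0r^\beta<f(x)-f(y)$, then $f(y+rt)<f(x)$. By (5), $r\le\langle t,x-y\rangle$. Take the supremum over $r$. ■

This gives the bound for the consistent case mentioned above. If $d(x)>\varepsilon$, then $f_i(x)/L_i>\varepsilon/L$ for some $i$. A step of length $\varepsilon/L$ along $-t_i(x)$ then lowers the squared distance to every solution by more than $(\varepsilon/L)^2$.

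### 2.2 Three standard estimates

**Lemma 5**

(i) *For $j\ge1$ and $\theta\ge1$, at most $(9\theta)^j$ vectors $\nu\in\mathbb Z^j$ satisfy $\|\nu\|_1\le\theta j$.*

(ii) *For $j\ge1$ there is a set $E_j$ of at most $3^j$ unit vectors of $\mathbb R^j$ such that $\max_{e\in E_j}\langle e,v\rangle\ge\|v\|/2$ for all $v\in\mathbb R^j$.*

(iii) *If $w$ is uniform on the unit sphere of $\mathbb R^j$, $v\ne0$ and $\theta>0$, then $|\langle w,v\rangle|\ge\theta\|v\|$ has probability at most $2e^{-j\theta^2/2}$.*

**Proof.** (i) The unit cubes centered at these vectors lie in an $\ell_1$-ball of radius $(\theta+\frac12)j$. Its volume is $(2\theta+1)^jj^j/j!\le(9\theta)^j$.

(ii) Take a maximal set of unit vectors with mutual distances at least $1$. A comparison of volumes bounds its size by $3^j$. Every unit vector is within distance $1$ of a member, and so has inner product at least $1/2$ with it.

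(iii) This is the usual bound for spherical caps, see Ball [1, Lemma 2.2]. ■

## 3 Algorithms for the inconsistent quasiconvex feasibility problem

In this section $g_i=f_i^+$, $g=(g_1,\dots,g_m)$ and $\alpha_i=L_i/L$. We use only that $g_i$ is $L_i$-Lipschitz and has the unit normals $t_i(x)$. All results of the section therefore also hold with $g_i=f_i$, that is, for minimizing $\sum_if_i$.

In a consistent system, every violated inequality gives a direction toward the solutions. In an inconsistent one we do not know which inequalities should be improved. The first algorithm branches over a few linear combinations of the normals, and a step with more alternatives is made correspondingly longer.

**Algorithm 6 (Branching simultaneous projections)**

**Initialization:** Given $\rho>0$, let $J=\lfloor4R^2/\rho^2\rfloor$. The root of a tree is the point $0$, with weight $0$.

**Iterative step:** At a node $x$ of weight $w$, call the oracle and form
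$$W(x)=\sum_{i=1}^m\alpha_i\,t_i(x)t_i(x)^{T}. \tag{7}$$
Let $\mu_1\ge\dots\ge\mu_r>0$ be its positive eigenvalues, with orthonormal eigenvectors $\xi_1,\dots,\xi_r$. For each $1\le j\le\min\{r,J-w\}$ and each $e\in E_j$, create a child of weight $w+j$ at
$$P_B\Big(x-\tfrac12\rho\sqrt j\,\sum_{l=1}^je_l\xi_l\Big). \tag{8}$$

**Output:** The list of all nodes.

A single list produced in this way competes with all points of $B$ at once.

**Theorem 7** *Algorithm 6 makes at most $6^{4R^2/\rho^2}$ calls. For every $y\in B$ its list contains a point $x\in B$ such that*
$$\sum_{i=1}^m\alpha_i\langle t_i(x),x-y\rangle^2\le\rho^2, \tag{9}$$
*and consequently*
$$\sum_{i=1}^m\big(g_i(x)-g_i(y)\big)^+\le L\rho. \tag{10}$$

**Proof.** The proof has three steps.

Step 1: The tree has at most $6^J$ nodes.

Step 2: If (9) fails at a node, then one of the points (8) is much closer to $y$.

Step 3: Some node satisfies (9) and (10).

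**Step 1:** A node of weight $w\ge1$ is determined by an ordered decomposition $w=j_1+\dots+j_l$ and one member of each of $E_{j_1},\dots,E_{j_l}$. There are at most $2^{w-1}3^w$ such choices, and $1+\frac12\sum_{w=1}^J6^w\le6^J$.

**Step 2:** Put $v=x-y$ and $\mu_{r+1}=0$. Let $\Pi_j$ be the orthogonal projection onto the span of $\xi_1,\dots,\xi_j$. The left-hand side of (9) equals
$$\langle W(x)v,v\rangle=\sum_{j=1}^r(\mu_j-\mu_{j+1})\|\Pi_jv\|^2 .$$
Also, $\sum_{j=1}^rj(\mu_j-\mu_{j+1})=\operatorname{trace}W(x)=1$. So if (9) fails, there is a $j\le r$ with $\|\Pi_jv\|^2>j\rho^2$.

By Lemma 5(ii), some $e\in E_j$ gives a unit vector $\xi=\sum_{l\le j}e_l\xi_l$ with $\langle\xi,v\rangle\ge\rho\sqrt j/2$. The corresponding point $x'$ in (8) satisfies
$$\|x'-y\|^2\le\|v\|^2-\rho\sqrt j\,\langle\xi,v\rangle+\frac{j\rho^2}{4}\le\|x-y\|^2-\frac{j\rho^2}{4}. \tag{11}$$

**Step 3:** Call a node $x$ of weight $w$ *good* if $\|x-y\|^2\le R^2-w\rho^2/4$. The root is good. Take a good node of largest weight, and suppose that (9) fails there. By (11),
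$$0\le\|x'-y\|^2\le R^2-(w+j)\rho^2/4 .$$
Hence $w+j\le J$, so $x'$ is a node. It is good and has larger weight, a contradiction. Thus (9) holds.

By Proposition 4, the left-hand side of (10) is at most $L\sum_i\alpha_i|\langle t_i(x),x-y\rangle|$. The Cauchy–Schwarz inequality now gives (10). ■

Inequality (9) uses no Lipschitz condition. Suppose instead that the $f_i$ satisfy Hölder conditions of a common degree $\beta$, with constants $L_i$, at one minimizer of $d$ on $B$. This is the kind of assumption made in [4]. Then (6), (9) and Jensen's inequality show that the best node is an $L\rho^\beta$-solution.

The second algorithm searches over right-hand sides near a given vector.

**Algorithm 8 (Search over right-hand sides)**

**Initialization:** Given $q^0\in\mathbb R^m$ and $D\ge0$, let $\delta=\varepsilon/(2m)$ and $K=\lceil(LR/\delta)^2\rceil$. Consider all $\nu\in\mathbb Z^m$ that have a zero coordinate and satisfy $\|\nu\|_1\le m(1+2D/\varepsilon)$. For each of them set $q=q^0+\delta\nu$ and start a run at $x^0=0$.

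**Iterative step:** For $k=0,\dots,K-1$, call the oracle at $x^k$ and set
$$x^{k+1}=P_B\Big(x^k-\frac{\delta}{L}\,t_{i(k)}(x^k)\Big). \tag{12}$$

**Control:** The index $i(k)$ maximizes $g_i(x^k)-q_i$.

**Output:** The list of all queried points.

**Theorem 9** *Let $\chi\ge1$. Algorithm 8 makes at most*
$$5\chi^2\big(288(1+D/\varepsilon)\big)^{m-1} \tag{13}$$
*calls. For every $y\in B$ with $\|g(y)-q^0\|_1\le D$, its list contains a point $x$ with $g_i(x)\le g_i(y)+\varepsilon/m$ for all $i$.*

**Proof.** Write $\psi_q(x)=\max_i\,(g_i(x)-q_i)$. The proof has three steps.

Step 1: Every run queries a point $x$ with $\psi_q(x)\le\psi_q(y)+\delta$.

Step 2: For one of the runs, that point has the required property.

Step 3: The number of calls is at most (13).

**Step 1:** If $\psi_q(x^k)>\psi_q(y)+\delta$, then $g_{i(k)}(x^k)-g_{i(k)}(y)>\delta$. By Proposition 4, $\langle t_{i(k)}(x^k),x^k-y\rangle>\delta/L$. Therefore
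$$\|x^{k+1}-y\|^2<\|x^k-y\|^2-(\delta/L)^2 .$$
Since $\|x^0-y\|\le R$, this cannot happen for all $k<K$.

**Step 2:** Let $\tilde\nu_i=\lceil(g_i(y)-q_i^0)/\delta\rceil$, so that $\|\tilde\nu\|_1\le D/\delta+m=m(1+2D/\varepsilon)$. Choose a coordinate of $\tilde\nu$ whose value is a median, and subtract that value from all coordinates. This does not increase the $\ell_1$-norm and it creates a zero coordinate. So the resulting vector $\nu$ is among those considered.

For the corresponding $q$, the $m$ numbers $g_i(y)-q_i$ lie in an interval of length $\delta$. The point $x$ of Step 1 thus satisfies, for every $i$,
$$g_i(x)-q_i\le\psi_q(y)+\delta\le g_i(y)-q_i+2\delta .$$

**Step 3:** For $m=1$ there is one run. For $m\ge2$, choose the zero coordinate and apply Lemma 5(i) with $j=m-1$ and $\theta=2(1+2D/\varepsilon)$. This gives at most $m(36(1+D/\varepsilon))^{m-1}$ runs. Finally, $K\le5m^2\chi^2$ and $m^3\le8^{m-1}$. ■

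We now combine the two algorithms. The first is used to locate the optimal vector of violations, and the second to refine it.

**Algorithm 10**

**Case $m>\chi^2$:** Run Algorithm 6 with $\rho=\varepsilon/L$.

**Case $m\le\chi^2$:** Run Algorithm 6 with $\rho=R/\sqrt m$. For each node $\hat x$, run Algorithm 8 with $q^0=g(\hat x)$ and $D=2LR/\sqrt m$.

**Output:** A queried point with the least value of $\sum_ig_i$.

**Theorem 11** *For all $n,m\ge1$ and $\chi\ge1$, Algorithm 10 returns an $\varepsilon$-solution that lies in $B$, after at most $\Xi_m(6^8\chi)$ calls.*

**Proof.** Let $x^*$ minimize $\sum_ig_i$ on $B$.

Suppose first that $m>\chi^2$. Theorem 7 with $y=x^*$ gives an $\varepsilon$-solution after at most $6^{4\chi^2}$ calls. Here $m\ge2$, so $(m-1)/2\ge m/4$. By Bernoulli's inequality,
$$\Xi_m(6^8\chi)\ge\left(1+6^{16}\chi^2/m\right)^{m/4}\ge\left(1+6^{16}\right)^{\chi^2/4}\ge6^{4\chi^2}.$$

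Now let $m\le\chi^2$. Theorem 7 gives a node $\hat x\in B$ for which the positive parts of the numbers $g_i(\hat x)-g_i(x^*)$ add up to at most $LR/\sqrt m$. These numbers have a nonnegative sum, because $x^*$ is optimal. So their negative parts add up to no more than that, and
$$\|g(\hat x)-g(x^*)\|_1\le 2LR/\sqrt m=D .$$
By Theorem 9, the search started from this node finds an $\varepsilon$-solution. Since $1+D/\varepsilon\le3\chi/\sqrt m$, the total number of calls is at most
$$6^{4m}\Big(1+5\chi^2\big(864\chi/\sqrt m\big)^{m-1}\Big)\le6^5\chi^2\big(6^8\chi/\sqrt m\big)^{m-1}\le\Xi_m(6^8\chi). \qquad ■\tag{14}$$

Several ingredients of these algorithms are known. A single run of Algorithm 8 is the most violated constraint method of [4] with a constant step length. Its analysis is the usual one for normalized subgradient methods, see Kiwiel [12] and [15]. The outer search is the enumeration mentioned in the Introduction. Used alone, with $q^0=g(0)$ and $D=LR$, it gives the bound $O(\chi)^{m+1}$.

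Branching over the leading eigenspaces of a second moment matrix, as in Step 2 of Theorem 7, is adapted from the algorithm of Diakonikolas, Kane and Manurangsi [7] for learning halfspaces with a margin. There the matrix is built from fixed data points. Here it is built from normals that change from node to node, and Proposition 4 connects it to the function values. The coarse phase supplies the factor $m^{-(m-1)/2}$ in (14), which is what makes the upper bound match the lower bound for all $m$.

## 4 Lower bounds for systems with quasiconvex Lipschitz continuous functions

A quasiconvex function may describe each of its level sets by a different convex inequality. Its value can therefore act as a switch. We use $k$ such switches, tied by one linear relation, to hide many independent convex problems in a single system. Only one of them leads to the optimum, and one oracle call can make progress on only one of them.

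Each hidden problem is the maximum of linear functions used by Nemirovsky and Yudin [14]. Its directions are chosen at random, as in Woodworth and Srebro [19].

**Theorem 12** *Let $k\ge1$, $N\ge0$ and $T\ge1$ be integers. There are an integer $M$ with*
$$\max\Big\{1,\Big(\frac{N+1}{288}\Big)^{k-1}\Big\}\le M\le(N+1)^k, \tag{15}$$
*a number $b\in[0,N]$, a dimension $n=O\big(k(N+1)+T^4\ln(2MT)\big)$, and a random system of $5$-Lipschitz quasiconvex functions $h_1,\dots,h_k$ on $\mathbb R^n$ with an oracle, such that $\bar h=\frac1k\sum_ih_i$ has the following properties.*

(i) *For every realization, $\bar h\ge b$ on $\mathbb R^n$. Moreover, there is a point $x^*$ with $\|x^*\|^2\le2kN^2+T$, $\bar h(x^*)=b$ and $h_i(x^*)\ge0$ for all $i$.*

(ii) *Any algorithm that makes at most $MT/4$ calls outputs a point with $\bar h<b+7/8$ with probability at most $1/3$.*

**Proof.** The proof has five steps.

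Step 1: We divide a grid of levels into $M$ cells.

Step 2: We define the functions and the oracle.

Step 3: We bound $\bar h$ from below and prove (i).

Step 4: We simulate the oracle while revealing at most one random vector per call.

Step 5: We deduce (ii).

**Step 1:** Let $\Lambda=\{0,\dots,N\}^k$. The sum of the coordinates takes $kN+1$ values on $\Lambda$. So for some $b\in[0,N]$, the slice $\{\sigma\in\Lambda\mid\sum_i\sigma_i=kb\}$ has at least $(N+1)^{k-1}/k$ points. Let $S$ be a maximal subset of this slice with mutual $\ell_1$-distances at least $8k$, and put $M=|S|$.

For $k=1$ we have $M=1$. For $k\ge2$, a point of the slice is determined by its first $k-1$ coordinates, and $8k\le16(k-1)$. By Lemma 5(i), at most $144^{k-1}$ points of the slice lie within distance $8k$ of a given one. Maximality of $S$ and the inequality $k\le2^{k-1}$ give (15).

Assign each point of $\Lambda$ to a nearest member of $S$ in the $\ell_1$-distance. Let the *cell* $V_s$ consist of the points assigned to $s$. Then $s\in V_s$, and the triangle inequality gives
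$$\|\sigma-s'\|_1\ge4k\qquad\text{for }\sigma\in V_s,\ s'\in S\setminus\{s\}. \tag{16}$$

**Step 2:** Put
$$\gamma=\frac1{8(T+1)},\qquad n_0=\left\lceil72\,T\gamma^{-2}\ln(48M^2T^2)\right\rceil .$$
The variable is $x=(v,u,z)$, where $v\in\mathbb R^k$, $u=(u_1,\dots,u_k)\in(\mathbb R^N)^k$ and $z=(z_1,\dots,z_T)\in(\mathbb R^{n_0})^T$. The dimension is as stated.

For $l\in\{0,\dots,N\}$, let $\phi(l)\in\mathbb R^N$ have its first $l$ coordinates equal to $\sqrt N$ and the others equal to $0$. For $\xi\in\mathbb R^N$ define
$$\omega(l,\xi)=\frac{\|\xi-\phi(l)\|_1}{\sqrt N},\qquad \lambda_l(\xi)=\frac1{\sqrt N}\Big(\sum_{r\le l}(\sqrt N-\xi_r)+\sum_{r>l}\xi_r\Big).$$
Extend $\omega(\tau,\xi)$ to real $\tau$ by linear interpolation on $[0,N]$, and by constants on either side of that interval. If $N=0$, the variable $u$ is absent and $\omega=\lambda_0=0$.

The function $\omega$ is convex and $1$-Lipschitz in $\xi$, and $1$-Lipschitz in $\tau$. Each $\lambda_l$ is affine and $1$-Lipschitz. Furthermore,
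$$\omega(\tau,\xi)\ge\min_l\omega(l,\xi),\qquad \omega(l,\xi)\ge\lambda_l(\xi),\qquad\lambda_l(\phi(l'))=|l-l'|. \tag{17}$$
Define the convex functions
$$A_s(u)=\max_{\sigma\in V_s}\Big(-\frac1{2k}\sum_{i=1}^k\lambda_{\sigma_i}(u_i)\Big)\quad(s\in S),\qquad H(z)=-1+2\big(\|z\|-\sqrt T\big)^+ .$$
Each $A_s$ is $\frac12$-Lipschitz and $H$ is $2$-Lipschitz. Note that
$$H(z)\ge\|z\|\qquad\text{if }\|z\|\ge3\sqrt T. \tag{18}$$

Choose, all independently, a uniform element $s^*\in S$ and uniform unit vectors $w_{s,j}\in\mathbb R^{n_0}$ for $s\in S$ and $1\le j\le T$. Let $G(u,z)$ be the maximum of the following convex functions, which we call *pieces*:

(a) $A_s(u)+H(z)$, for $s\in S$;

(b) $\frac12\big(A_s(u)+A_{s'}(u)\big)$, for distinct $s,s'\in S$;

(c) $A_s(u)+\langle w_{s,j},z_j\rangle-j\gamma$, for $s\in S$ and $1\le j\le T$;

(d) $A_s(u)-(T+1)\gamma$, for $s\in S\setminus\{s^*\}$.

With $\bar v=\frac1k\sum_iv_i$, put
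$$\Theta_i(\tau,x)=v_i-\bar v+b+1+\tfrac12\omega(\tau,u_i)+G(u,z). \tag{19}$$
This function is $\frac12$-Lipschitz in $\tau$. Hence $\tau-\Theta_i(\tau,x)$ is strictly increasing in $\tau$ and has a unique zero, which we call $h_i(x)$. Thus
$$h_i(x)=\Theta_i(h_i(x),x),\qquad h_i(x)\le\tau\iff\Theta_i(\tau,x)\le\tau, \tag{20}$$
and the same equivalence holds with strict inequalities. Since $\Theta_i(\tau,\cdot)$ is convex, $h_i$ is quasiconvex.

The Lipschitz constants of $\Theta_i$ in $v$, $u$ and $z$ are at most $1$, $1$ and $2$. By (20),
$$|h_i(x)-h_i(x')|\le\sqrt6\,\|x-x'\|+\tfrac12|h_i(x)-h_i(x')|,$$
so $h_i$ is $5$-Lipschitz.

To define the oracle, fix an ordering of all possible pieces and fixed rules for selecting subgradients of $A_s$, $H$ and $\omega(\tau,\cdot)$. These choices are made independently of the random data. At a query $x$, take the first piece that attains $G(u,z)$, and use it to form a subgradient $\zeta_i$ of $\Theta_i(h_i(x),\cdot)$ at $x$. By (20), $h_i(y)<h_i(x)$ implies $\langle\zeta_i,y-x\rangle<0$.

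The oracle returns $h_i(x)$ and $\zeta_i/\|\zeta_i\|$. If $\zeta_i=0$, then $x$ minimizes $h_i$, and the oracle returns a fixed unit vector instead. In all cases the answer is determined by $x$ and the first maximal piece.

**Step 3:** For $s\in S$, let $G_s(z)$ be the maximum of $H(z)$, of the numbers $\langle w_{s,j},z_j\rangle-j\gamma$, and, when $s\ne s^*$, of $-(T+1)\gamma$. Then $G\ge A_s+G_s$ for all $s$.

Given $x$, let $\sigma_i$ minimize $\omega(l,u_i)$ over $l\in\{0,\dots,N\}$, and let $s$ be such that $\sigma\in V_s$. By (17),
$$\frac1{2k}\sum_i\omega(h_i(x),u_i)\ge\frac1{2k}\sum_i\lambda_{\sigma_i}(u_i)\ge-A_s(u).$$
Now average the equations in (20) over $i$. The terms $v_i-\bar v$ cancel, and we obtain
$$\bar h(x)\ge b+1+\min_{s\in S}G_s(z). \tag{21}$$
Since $G_s\ge H\ge-1$, it follows that $\bar h\ge b$.

Define $x^*=(v^*,u^*,z^*)$ by
$$v^*=s^*,\qquad u_i^*=\phi(s_i^*),\qquad z_j^*=-w_{s^*,j}.$$
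Then $\|x^*\|^2\le2kN^2+T$ and $H(z^*)=-1$. By (16) and (17), $A_{s^*}(u^*)=0$ and $A_s(u^*)\le-2$ for $s\ne s^*$.

We also have $\langle w_{s^*,j},z_j^*\rangle=-1$, and $\langle w_{s,j},z_j^*\rangle\le1$ for every $s$. So every piece is at most $-1$ at $(u^*,z^*)$, and piece (a) for $s^*$ equals $-1$. Hence $G(u^*,z^*)=-1$.

As $\bar v^*=b$ and $\omega(s_i^*,u_i^*)=0$, we get $\Theta_i(s_i^*,x^*)=s_i^*$. Therefore $h_i(x^*)=s_i^*\ge0$ and $\bar h(x^*)=b$, which proves (i).

**Step 4:** Fix an algorithm that makes at most $Q\le MT/4$ calls, and fix its random choices. We run it against a simulator that does not use $s^*$.

The simulator keeps a counter $c_s$ for each $s\in S$, initially $0$. The vectors $w_{s,j}$ with $j\le c_s$ are called *revealed*. On a query $(v,u,z)$, it finds the first $\hat s$ that maximizes $A_s(u)$, and increases $c_{\hat s}$ by one if $c_{\hat s}<T$. It then answers by the rule of Step 2, using only the following pieces:

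- all pieces (a) and (b);
- the pieces (c) whose vectors are revealed;
- the functions $A_s(u)-(T+1)\gamma$ for those $s$ with $c_s=T$.

Consider the queries and the final output of this simulated run. Let $\mathcal E_1$ be the event that one of these points has $\|z\|\le3\sqrt T$ and
$$|\langle w_{s,j},z_j\rangle|\ge\gamma/2$$
for some vector $w_{s,j}$ that was unrevealed when the point was chosen.

Each point, and the choice of the vector to be revealed next, depend only on vectors revealed earlier. So, conditionally on the past, the unrevealed vectors are independent and uniform. There are at most $Q+1\le2MT$ points and $MT$ vectors. Lemma 5(iii) with $\theta=\gamma/(6\sqrt T)$ gives
$$\Pr(\mathcal E_1)\le4M^2T^2\exp\Big(-\frac{n_0\gamma^2}{72T}\Big)\le\frac1{12}.$$

Let $\mathcal E_2$ be the event that $c_{s^*}=T$ at the end of the run. At most $Q/T\le M/4$ counters reach $T$, and $s^*$ is independent of the simulated run. Thus $\Pr(\mathcal E_2)\le1/4$.

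Assume that neither event occurs. We claim that every simulated answer is the answer of the true oracle. Since $c_{s^*}<T$, every piece used by the simulator is a piece of $G$. It is therefore enough to show that, at the query, each omitted piece is strictly smaller than some piece that is used.

An omitted piece is of type (c) or (d), and it belongs to some $s$ whose counter, after the update, satisfies $c_s<T$. There are three cases.

- **$\|z\|>3\sqrt T$.** By (18), the omitted piece is strictly smaller than piece (a) for the same $s$.

- **$\|z\|\le3\sqrt T$ and $s\ne\hat s$.** Since $\mathcal E_1$ does not occur, the omitted piece is strictly smaller than $A_s(u)$. In turn, $A_s(u)\le\frac12(A_s(u)+A_{\hat s}(u))$, which is a piece of type (b).

- **$\|z\|\le3\sqrt T$ and $s=\hat s$.** The counter $c_s$ has just been increased, to $j_0$ say. The vector $w_{s,j_0}$ was unrevealed when the query was chosen. So piece (c) with index $j_0$, which is used, exceeds $A_s(u)-(j_0+\frac12)\gamma$. The omitted pieces of $s$ are those of type (c) with $j\ge j_0+1$, and possibly piece (d). All of them are below this number.

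This proves the claim. By induction on the calls, the true run coincides with the simulated run.

**Step 5:** Still assuming that neither event occurs, let $x=(v,u,z)$ be the output. For $s\ne s^*$ we have $G_s(z)\ge-(T+1)\gamma=-1/8$.

If $\|z\|>3\sqrt T$, then $G_{s^*}(z)>0$ by (18). Otherwise, $w_{s^*,T}$ is unrevealed, so
$$G_{s^*}(z)\ge\langle w_{s^*,T},z_T\rangle-T\gamma>-1/8 .$$
By (21), $\bar h(x)\ge b+7/8$. Since $\Pr(\mathcal E_1)+\Pr(\mathcal E_2)\le1/3$, averaging over the random choices of the algorithm gives (ii). ■

The omitted pieces in Step 4 are strictly inactive. The simulated functions therefore agree with the true ones on a neighborhood of each query. Consequently (ii) remains true if the oracle also supplies any local information, such as gradients or Clarke subdifferentials.

We can now prove the lower bound in (4).

**Theorem 13** *There is an absolute constant $C_0$ with the following property. Let $m\ge1$, $L_i=L/m$ for all $i$, $\chi\ge10^5$ and $n\ge C_0\chi^{10}$. Then every algorithm for finding an $\varepsilon$-solution, deterministic or randomized, has cost greater than $\Xi_m(10^{-5}\chi)$. The same holds with $\sum_if_i$ in place of $d$.*

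**Proof.** The proof has two steps.

Step 1: We rescale the systems of Theorem 12.

Step 2: We choose $k$ and $N$.

**Step 1:** This step needs only $\chi\ge40$. Put $a=\chi/40$ and $T=\lfloor a^2\rfloor$. Take any integers $k\ge1$ and $N\ge0$ with
$$k\le\min\{m,\chi^2\},\qquad kN^2\le a^2. \tag{22}$$
Let $r=\lfloor m/k\rfloor$, so that $m/2<rk\le m$. Form a system consisting of $r$ copies of each of the functions
$$x\mapsto\frac{2\varepsilon}{rk}\,h_i\Big(\frac{L}{20\varepsilon}\,x\Big),\qquad i=1,\dots,k,$$
and of $m-rk$ zero functions. All of these are quasiconvex and $(L/m)$-Lipschitz. An oracle for them is obtained from the one in Theorem 12.

We have $2kN^2+T\le3a^2\le(\chi/20)^2$, so the rescaled point $x^*$ lies in $B$. By Theorem 12(i), both $d$ and $\sum_if_i$ have the minimum value
$$2\varepsilon b\le2\varepsilon N \tag{23}$$
on $B$. Since $d\ge\sum_if_i$, an $\varepsilon$-solution for either objective gives a point with $\bar h\le b+1/2$. By Theorem 12(ii), the cost of the algorithm exceeds
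$$\frac{MT}{4}\ge\frac{M\chi^2}{12800}. \tag{24}$$

By (15) and (22), $\ln M\le kN^2\le a^2$ and $k(N+1)\le2\chi^2$. So the dimension used is $O(\chi^{10})$. Larger dimensions are reached by adding variables on which the functions do not depend.

**Step 2:** Let $c=10^{-5}$ and $\eta=(a/576)^2$. Then $\eta\ge18c^2\chi^2\ge18$.

If $m\le\eta$, take $k=m$ and $N=\lfloor a/\sqrt m\rfloor$. By (15),
$$M\ge\Big(\frac{4\eta}{m}\Big)^{(m-1)/2}\ge\Big(1+\frac{\eta}{m}\Big)^{(m-1)/2}\ge\Big(1+\frac{c^2\chi^2}{m}\Big)^{(m-1)/2}.$$

If $m>\eta$, take $k=\lfloor\eta\rfloor$ and $N=575$. Then
$$M\ge2^{k-1}\ge2^{\eta/2}\ge e^{c^2\chi^2/2}\ge\Big(1+\frac{c^2\chi^2}{m}\Big)^{(m-1)/2}.$$

In both cases (22) holds, and (24) exceeds $\Xi_m(c\chi)$. ■

Theorems 11 and 13 together prove (4). The next result describes the passage from consistent to inconsistent systems.

**Theorem 14** *Let $\chi\ge40$ and $m\le\chi^2$. Restrict attention to systems with $\min_Bd\le\Delta$, where $\Delta\ge0$ is given, and put*
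$$\kappa=1+\min\Big\{\frac{\Delta}{\varepsilon},\frac{\chi}{\sqrt m}\Big\}.$$
*An $\varepsilon$-solution can be found deterministically, in every dimension, with at most $6^{8m}\chi^2\kappa^{m-1}$ calls. If $L_i=L/m$ for all $i$ and $n\ge C_0\chi^{10}$, then every randomized algorithm has cost greater than $10^{-5m}\chi^2\kappa^{m-1}$.*

**Proof.** Let $x^*$ minimize $d$ on $B$, and let $g_i=f_i^+$. Then $\|g(x^*)\|_1\le\Delta$. If $\Delta/\varepsilon\le\chi/\sqrt m$, use Algorithm 8 with $q^0=0$ and $D=\Delta$, and return the best point. Otherwise use Algorithm 10. The upper bound follows from (13) and (14).

For the lower bound, apply Step 1 of the preceding proof with
$$k=m,\qquad N=\left\lfloor\min\Big\{\frac{a}{\sqrt m},\frac{\Delta}{2\varepsilon}\Big\}\right\rfloor .$$
By (23), the systems satisfy $\min_Bd\le\Delta$. Also $N+1\ge\max\{1,(\kappa-1)/40\}\ge\kappa/41$. The claim now follows from (15) and (24). ■

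Finally we consider other measures of violation. They include least squares, which is the aggregate in Method 3 of [4, Theorem 23].

**Corollary 15** *Fix $m\ge1$ and $1\le p<\infty$, and let $d_p(x)=\|(f_1^+(x),\dots,f_m^+(x))\|_p$. As $\chi\to\infty$, the optimal cost of finding $x$ with $d_p(x)\le\min_Bd_p+\varepsilon$, in the worst case over all dimensions, is $\Theta(\chi^{m+1})$. This holds for both deterministic and randomized algorithms, with constants that depend on $m$ and $p$. For $p=\infty$, $\lceil\chi^2\rceil$ calls suffice.*

**Proof.** Every $y\in B$ satisfies $\|g(y)-g(0)\|_1\le LR$. Theorem 9 with $q^0=g(0)$ and $D=LR$ therefore gives the upper bound. For $p=\infty$, apply Step 1 of its proof to one run with $q=0$ and $\delta=\varepsilon$.

For the lower bound, scale so that $L=R=1$, and let $\varepsilon\le1$. Take the systems of Theorem 13 for the accuracy $\varepsilon'=p(m+2)^{p-1}\varepsilon$. By (22) and (23), they satisfy $\min_Bd\le1$.

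Replace $f_i$ by $(1+f_i^+)^{1/p}$. This preserves quasiconvexity, the Lipschitz constants and the unit normals. The new system has $d_p=(m+d)^{1/p}$, whose minimum on $B$ is at most $m+1$. By the mean value theorem, a point that minimizes $d_p$ to within $\varepsilon$ minimizes $d$ to within $\varepsilon'$. Theorem 13 now applies. ■

We have not tried to optimize the constants or the dimension $\chi^{10}$. Our results do not determine the complexity in low dimension, and they give no matching lower bound for Hölder degrees $\beta<1$.
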